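# Optimal Complexity of Quantum Sample Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract:** Quantum sample tomography predicts the outcome distribution of an unknown $n$-qubit state in a new measurement basis from its distributions in $m$ random training bases. Tang and Lai gave a polynomial bound on $m$ for states with polynomially many nonzero entries. We remove the sparsity assumption and determine the optimal order of $m$. For every state fitting the data to have mean squared Euclidean error at most $\gamma$, with probability $1-\delta$, it is necessary and sufficient to take $\Theta((n+\ln(1/\delta))/\gamma)$ bases. For mean Euclidean error $\varepsilon\ge 2^{-n/2}$, the criterion in the problem that Tang and Lai pose, the answer is
$$\Theta\left(\frac1{\varepsilon^2}+\frac{n+\ln(1/\delta)}{\varepsilon}\right).$$
Thus the product $n/\varepsilon^2$, which is unavoidable for two-outcome measurements, does not occur. The proof combines matrix concentration with a Gaussian sketch of a density matrix whose relative entropy is independent of the dimension.

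**Keywords:** quantum sample tomography; sample complexity; matrix concentration; Gaussian sketch

## 1. Introduction

A general state of $n$ qubits has $4^n-1$ real parameters. Methods such as compressed sensing [1] lower the cost of reconstructing it, but the cost stays exponential. A more modest aim is to train a model that predicts measurement statistics. Neural networks have been used in this way [2], and Smith, Gray and Kim [3] studied *sample tomography*, in which the model receives a basis and reproduces the outcome distribution in that basis.

The theory of such predictions begins with Aaronson [4]. For two-outcome measurements drawn from any distribution, he proved that a number of training measurements linear in $n$ suffices, whichever state is fitted to them. He also showed that order $n/\varepsilon^2$ measurements are needed at accuracy $\varepsilon$. For measurements with many outcomes, Gong and Aaronson [5], extending [6], gave an online algorithm that makes $O(n/\varepsilon^2)$ errors of size $\varepsilon$ in total variation. Better online bounds are available for structured effects [7]. These online results describe the output of a particular algorithm, and say nothing about an arbitrary state that fits the data.

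Tang and Lai [8] asked how many bases are needed before *every* fitting state has mean Euclidean error at most $\varepsilon$. Their main theorem bounds the mean squared error by $\gamma$ plus twice the training error, provided that the unknown state has only $M=\mathrm{poly}(n)$ nonzero entries. The sample size in their proof has order $(Mq)^{4/3}\gamma^{-3}\ln^2(1/\delta)$, where $q$ has order $n/\gamma^2$.

Existing tools already give more. A squared Euclidean error is an average, over random signs, of squared errors of two-outcome observables. Hence [4] and the optimistic rates of Srebro, Sridharan and Tewari [9] lead, without sparsity, to $n/\gamma$ and $n/\varepsilon^2$ bases up to logarithmic factors. We take these as the bounds to improve.

This paper finds the exact order for both criteria. For the squared error we remove the logarithmic factors, by a short application of matrix concentration, and prove a matching lower bound. The main contribution concerns the mean error, where we replace $n/\varepsilon^2$ by the optimal $n/\varepsilon+1/\varepsilon^2$. At $\varepsilon=1/n$, for example, the number of bases drops from order $n^3$ to order $n^2$. To our knowledge this rate is new.

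Section 2 states the problem and the results. Section 3 develops the concentration tool, and Section 4 proves the upper bounds. Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Preliminary

Let $N=2^n$. A state is a positive semidefinite $N\times N$ matrix of trace one. A unitary $U$ determines the basis $u_k=U^\dagger|k\rangle$, $0\le k<N$, and the outcome distribution
$$h_\rho(U)=\operatorname{diag}(U\rho U^\dagger)=(u_k^\dagger\rho u_k)_k .$$
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathrm{KL}$ for relative entropy in natural units. The letter $C$ denotes an absolute constant that may change between occurrences.

Let $U_1,\dots,U_m$ be independent samples from a distribution $\mathcal D$ on unitaries. For a function $g$, put
$$Pg=\mathbb E_{U\sim\mathcal D}\,g(U),\qquad P_mg=\frac1m\sum_{i=1}^m g(U_i).$$
For a target state $\rho$ and a hypothesis state $\sigma$, the error in the basis $U$ is
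$$L(U)=\|h_\rho(U)-h_\sigma(U)\|\le\sqrt2 .$$
In this notation, Problem 2 of [8] reads as follows.

**Problem 1.** *Find the least $m$ such that, for all $\rho$ and $\mathcal D$, with probability at least $1-\delta$ every state $\sigma$ minimizing $P_mL^2$ satisfies $PL\le\varepsilon$.*

The minimum of $P_mL^2$ is zero, since $\sigma=\rho$ is allowed. Our main theorem also covers inexact fits.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $\mathcal D$ be any distribution on $n$-qubit unitaries, and let $0<\delta<1$, $\gamma,\varepsilon>0$ and $\eta\ge0$. Each statement below holds with probability at least $1-\delta$, simultaneously for all pairs of states $\rho,\sigma$ with $P_mL^2\le\eta$.*

*(1) If $m\ge\dfrac4\gamma\ln\dfrac{4^n}{\delta}$, then $PL^2\le\gamma+2\eta$.*

*(2) If $m\ge C_0\left(\dfrac1{\varepsilon^2}+\dfrac{n+\ln(1/\delta)}{\varepsilon}\right)$, then $PL\le\varepsilon+C_0\sqrt\eta$.*

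Part (1) has the conclusion of [8, Theorem 1], with no assumption on $\rho$. As in the proof in [8], the learned model is understood to equal $h_\sigma$ for some state $\sigma$ on all unitaries. Agreement on the training set alone would not constrain its predictions.

Both sample sizes are optimal, even for a target with a single nonzero entry.

**Theorem 2.** *Let $\rho=|0\rangle\langle0|$.*

*(1) For $0<\gamma,\delta\le1/2$ there is a distribution $\mathcal D$ with the following property. If $m<\frac1{2\gamma}\ln\frac{2^n-1}{2\delta}$, then with probability greater than $\delta$ some pure state $\sigma$ has $P_mL^2=0$, $PL^2>\gamma$ and $PL>\gamma$.*

*(2) For $2^{-n/2}\le\varepsilon\le1/2$ there is a distribution $\mathcal D$ with the following property. For every sample of size $m\le1/(8\varepsilon^2)$, some pure state $\sigma$ has $P_mL^2=0$ and $PL>\varepsilon$.*

For $\delta\le1/4$, the logarithm in Theorem 2(1) is at least $\max\{n\ln2,\frac12\ln(1/\delta)\}$. Taking $\eta=0$ in Theorem 1, and using Theorem 2(1) also with $\gamma=\varepsilon$, gives the following.

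**Corollary 1.** *Let $0<\delta\le1/4$. For $2^{-n/2}\le\varepsilon\le1/2$, the answer to Problem 1 is*
$$\Theta\left(\frac1{\varepsilon^2}+\frac{n+\ln(1/\delta)}{\varepsilon}\right).$$
*If the requirement is instead $PL^2\le\gamma$, with $0<\gamma\le1/2$, the answer is $\Theta((n+\ln(1/\delta))/\gamma)$.*

To prove Theorem 1(2), we build randomized tests that recognize the bases in which $\rho$ and $\sigma$ disagree. A test has two resources. Copies of the states indicate which outcomes carry mass, and cost $O(n)$ each. A Gaussian sketch estimates regularized square roots of outcome probabilities to accuracy $s$, and costs $O(1/s^2)$ in any dimension. Detecting an error of size $\varepsilon$ takes only $O(1/\varepsilon)$ copies and a sketch with $s$ of order $\varepsilon$, and the two costs add. The tests occur only in the analysis, so the learner needs no extra copies.

Several ingredients have precedents. Bounding sample complexity through short descriptions goes back to one-way communication arguments [10] and their quantum version [4]. Gaussian perturbation is standard in PAC-Bayesian bounds [11,12]. Separating heavy from light outcomes, and combining samples with probability evaluations, are ideas from distribution testing [13,14].

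## 3. Matrix Concentration

We use one external result, Tropp's refinement of the Ahlswede–Winter method [15].

**Theorem 3** ([16, Lemma 3.4])**.** *If $X_0,\dots,X_m$ are independent bounded random Hermitian matrices of the same size, then*
$$\mathbb E\operatorname{tr}\exp\Big(\sum_iX_i\Big)\le\operatorname{tr}\exp\Big(\sum_i\ln\mathbb E e^{X_i}\Big).$$

The next lemma combines it with the usual PAC-Bayesian change of measure.

**Lemma 1.** *Let $(\Omega,\pi)$ be a probability space and $\lambda>0$. Let $O(U,G)$, $G\in\Omega$, be a measurable family of $d\times d$ matrices with $0\preceq O\preceq I$. With probability at least $1-\delta$, for every probability measure $Q$ on $\Omega$ and every $d\times d$ density matrix $\omega$, the function $A(U)=\mathbb E_{G\sim Q}\operatorname{tr}(\omega\,O(U,G))$ satisfies*
$$PA\le(1+\lambda)P_mA+\frac{1+\lambda}{\lambda m}\Big(\mathrm{KL}(Q\|\pi)+\ln\frac d\delta\Big).$$

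**Proof.** Put $c=\lambda/(1+\lambda)\le1-e^{-\lambda}$. By convexity, $e^{-\lambda x}\le1-cx$ on $[0,1]$. Fix $G$ and write $\bar O=\mathbb E_UO(U,G)$. Operator monotonicity of the logarithm gives
$$\ln\mathbb E_Ue^{-\lambda O(U,G)}\preceq\ln(I-c\bar O)\preceq-c\bar O .$$
Let $\Lambda(G)$ be the largest eigenvalue of $cm\bar O-\lambda\sum_iO(U_i,G)$. Apply Theorem 3 with $X_0=cm\bar O$ and $X_i=-\lambda O(U_i,G)$. It shows that $e^{\Lambda(G)}$ has expectation at most $d$ over the sample.

By Fubini's theorem and Markov's inequality, $\mathbb E_\pi e^{\Lambda}\le d/\delta$ with probability at least $1-\delta$. On this event, for all $Q$ and $\omega$,
$$m(c\,PA-\lambda P_mA)\le\mathbb E_Q\Lambda\le\mathrm{KL}(Q\|\pi)+\ln\mathbb E_\pi e^\Lambda\le\mathrm{KL}(Q\|\pi)+\ln\frac d\delta .$$
The middle step is the variational inequality for relative entropy. Divide by $cm$. □

**Definition 1.** *A test consists of an integer $T\ge1$, a probability space $(\Omega,\pi)$, a law $Q_{\rho,\sigma}$ on $\Omega$ for each pair of states, and a measurable rule*
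$$\phi(U,G,k_1,\dots,k_T,k'_1,\dots,k'_T)\in\{0,1\}.$$
*The objects $T$, $\pi$ and $\phi$ depend neither on the states nor on the training sample. The acceptance probability $A(U)$ is the probability that $\phi=1$ when $G\sim Q_{\rho,\sigma}$, $k_j\sim h_\rho(U)$ and $k'_j\sim h_\sigma(U)$ are all independent. The cost of the test is*
$$\kappa=2Tn+\sup_{\rho,\sigma}\mathrm{KL}(Q_{\rho,\sigma}\|\pi).$$

**Lemma 2.** *For a test of cost $\kappa$, with probability at least $1-\delta$, all pairs of states satisfy*
$$PA\le2P_mA+\frac2m\Big(\kappa+\ln\frac1\delta\Big).$$

**Proof.** Let $O(U,G)$ project onto the span of those vectors $u_{k_1}\otimes\dots\otimes u_{k_T}\otimes u_{k_1'}\otimes\dots\otimes u_{k'_T}$ for which $\phi=1$. Apply Lemma 1 with $\lambda=1$, $d=N^{2T}$ and $\omega=\rho^{\otimes T}\otimes\sigma^{\otimes T}$. □

Repeating a test independently $J$ times multiplies its cost by $J$. We will also use the following case of Hoeffding's inequality: if $J$ independent trials each fail with probability at most $1/4$, then at least half fail with probability at most $e^{-J/8}$.

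## 4. Optimal Complexity

We begin with the squared error, which needs no sketch.

**Proof of Theorem 1(1).** The matrices $u_ku_k^\dagger$ are orthonormal in the $N^2$-dimensional space of matrices with the Frobenius inner product. Let $O(U)$ be the orthogonal projection onto their span. For $\rho\ne\sigma$, let $\omega$ be the rank-one projection onto the direction of $\rho-\sigma$ in this space. Then
$$\operatorname{tr}(\omega\,O(U))=\frac{L(U)^2}{\|\rho-\sigma\|_F^2}.$$
Lemma 1, with $\Omega$ a single point, gives with probability at least $1-\delta$, for all pairs,
$$PL^2\le(1+\lambda)P_mL^2+\frac{1+\lambda}{\lambda m}\,\|\rho-\sigma\|_F^2\,\ln\frac{4^n}\delta. \tag{1}$$
Take $\lambda=1$ and use $\|\rho-\sigma\|_F^2\le2$. □

**Remark 1.** By (1), the factor 2 in front of $\eta$ can be replaced by any constant greater than 1. For the mean error, (1) and the Cauchy–Schwarz inequality give only $m=O((n+\ln(1/\delta))/\varepsilon^2)$. The rest of this section improves that bound.

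### 4.1. A Gaussian Sketch

**Lemma 3.** *For $0<s\le1$ there are a probability space $(\Omega,\pi)$ and a real function $Y(G,u)$ with the following property. Every state $\rho$ has a law $Q_\rho$ with $\mathrm{KL}(Q_\rho\|\pi)\le s^{-2}$ under which, for each orthonormal basis $(u_k)$, the variables $Y_k=Y(G,u_k)$ are independent and satisfy*
$$\mathbb EY_k=p_k,\qquad \operatorname{Var}Y_k\le2s^2(p_k+s),\qquad\text{where }p_k=u_k^\dagger\rho u_k .$$

**Proof.** Let $r=\lfloor1/s\rfloor$ and $G=(W,H)$, where $W$ is a complex $r\times N$ matrix and $H$ is a Hermitian $N\times N$ matrix. Under $\pi$, the entries of $W$ are independent centered circular Gaussians with $\mathbb E|W_{ij}|^2=s^2$. Independently, $H$ is a centered isotropic Gaussian in the real Euclidean space of Hermitian matrices, with variance $s^3$ in each unit direction. Define
$$Y(G,u)=\|Wu\|^2-rs^2+u^\dagger Hu .$$

At most $r$ eigenvalues of $\rho$ are at least $s$. Splitting the spectrum at $s$ gives $\rho=W_0^\dagger W_0+H_0$, where $W_0$ is $r\times N$ and $0\preceq H_0\preceq sI$. Let $Q_\rho$ be the translate of $\pi$ by $(W_0,H_0)$. Then
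$$\mathrm{KL}(Q_\rho\|\pi)=\frac{\|W_0\|_F^2}{s^2}+\frac{\|H_0\|_F^2}{2s^3}\le\frac{\operatorname{tr}W_0^\dagger W_0+\operatorname{tr}H_0}{s^2}=\frac1{s^2}.$$

The vectors $u_k$ are orthonormal, and so are the matrices $u_ku_k^\dagger$. Hence the Gaussian vectors $Wu_k$ and the Gaussian scalars $u_k^\dagger Hu_k$ are all independent. Finally,
$$\mathbb EY_k=\|W_0u_k\|^2+u_k^\dagger H_0u_k=p_k,$$
$$\operatorname{Var}Y_k=2s^2\|W_0u_k\|^2+rs^4+s^3\le2s^2p_k+2s^3. \qquad\square$$

For a pair of states and a unitary $U$, we write from now on
$$p=h_\rho(U),\qquad q=h_\sigma(U),\qquad v=p-q,\qquad\tau=p+q .$$
Thus $L=\|v\|$, $|v_k|\le\tau_k$ and $\sum_k\tau_k=2$.

Let $Y_k$ and $Y_k'$ come from independent sketches of $\rho$ and $\sigma$ with parameter $s$. Together these have relative entropy at most $2/s^2$. For $b>0$, and with $x_+=\max\{x,0\}$, set
$$f_k=\sqrt{p_k+b}-\sqrt{q_k+b},\qquad F_k=\sqrt{(Y_k+b)_+}-\sqrt{(Y'_k+b)_+}.$$
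A test can compute $F_k$ from $U$ and the sketches. With $w_k=\sqrt{p_k+b}+\sqrt{q_k+b}$, we have
$$f_k=\frac{v_k}{w_k},\qquad\max\{\tau_k,b\}\le w_k^2\le6\max\{\tau_k,b\},\qquad\tau_kf_k^2\le v_k^2. \tag{2}$$

**Lemma 4.** *The variables $F_k$ are independent, and $\mathbb E(F_k-f_k)^2\le8\max\{s^2,s^3/b\}$. If $b=s$, then also $|\mathbb EF_k-f_k|\le2s^{3/2}$.*

**Proof.** Independence follows from Lemma 3. For $x>0$ and real $y$,
$$|\sqrt{y_+}-\sqrt x|\le\frac{|y-x|}{\sqrt x},\qquad\Big|\sqrt{y_+}-\sqrt x-\frac{y-x}{2\sqrt x}\Big|\le\frac{(y-x)^2}{2x^{3/2}}. \tag{3}$$
The first inequality is immediate. The left side of the second equals $(\sqrt y-\sqrt x)^2/(2\sqrt x)$ when $y\ge0$, so the first applies. When $y<0$ it equals $|x+y|/(2\sqrt x)$, and $|x+y|\le x-y\le(x-y)^2/x$.

Take $x=p_k+b$ and $y=Y_k+b$. By (3) and Lemma 3, the first square root in $F_k$ has mean squared error at most
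$$\frac{2s^2(p_k+s)}{p_k+b}\le2\max\{s^2,s^3/b\}.$$
If $b=s$, its bias is at most $s^2/\sqrt{p_k+s}\le s^{3/2}$. The same bounds hold for the second square root, and the triangle inequality completes the proof. □

### 4.2. Outcomes with Large Relative Error

Until the last step of the proof, fix $0<\xi\le1/16$ and assume
$$m\ge\frac1{\xi^2}+\frac{n+\ln(1/\delta)}\xi. \tag{4}$$
Call a pair of states *fitting* if $P_mL^2\le\xi^2$. Our aim is to show that $PL\le C\xi$ for all fitting pairs. Define
$$K_a=\{k:v_k^2>a^2\tau_k\},\qquad M_a=\sum_{k\in K_a}\tau_k,\qquad K=K_{\sqrt\xi}.$$
These depend on $U$ and on the pair. We write $v_K$ for the restriction of $v$ to $K$.

**Lemma 5.** *Let $\sqrt\xi\le a\le1$, and let $T\ge1$ be an integer. With probability at least $1-\delta/4$, every fitting pair satisfies*
$$P\min\{M_a,1/T\}\le C\xi+\frac{C\xi^2\ln(1/\xi)}{Ta^{8/3}} .$$

**Proof.** Take $b=a^2$ and $s=a^{4/3}/60$. Lemma 4 gives $\mathbb E(F_k-f_k)^2\le a^2/450$, so $|F_k-f_k|>a/10$ has probability at most $1/4$. Let $J$ be the least odd integer with $J\ge8\ln(1/\xi)$. Let $\widetilde F_k$ be the median of the values of $F_k$ from $J$ independent pairs of sketches. Then
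$$\Pr\big(|\widetilde F_k-f_k|>a/10\big)\le\xi. \tag{5}$$
Call $k$ *flagged* if $|\widetilde F_k|>a/5$. The test accepts if at least one of its $2T$ sampled outcomes is flagged. Its cost is at most
$$2Tn+2J/s^2\le2Tn+Ca^{-8/3}\ln(1/\xi).$$

We first bound the acceptance probability from below. If $k\in K_a$, then $\tau_k^2\ge v_k^2>a^2\tau_k$, so $\tau_k>b$. By (2), $|f_k|>a/\sqrt6>3a/10$. By (5), $k$ is flagged with probability at least $3/4$. Markov's inequality, applied to the unflagged mass in $K_a$, shows that with probability at least $1/2$ the flagged outcomes have $\tau$-mass at least $M_a/2$. A set of $\tau$-mass $\mu$ is missed by all $2T$ samples with probability at most $e^{-T\mu}$. Therefore
$$A\ge\tfrac12\big(1-e^{-TM_a/2}\big)\ge\tfrac18\min\{1,TM_a\}. \tag{6}$$

For the upper bound, an outcome with $|f_k|\le a/10$ is flagged with probability at most $\xi$. By (2), every other outcome has $\tau_k\le100v_k^2/a^2\le100v_k^2/\xi$. A union bound over the samples gives
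$$A\le T\,(2\xi+100L^2/\xi).$$
Hence $P_mA\le102\,T\xi$ for every fitting pair.

By (6) and Lemma 2, with probability at least $1-\delta/4$,
$$P\min\{M_a,1/T\}\le\frac8T\,PA\le C\xi+C\,\frac{n+\ln(4/\delta)}m+\frac{C\ln(1/\xi)}{mTa^{8/3}} .$$
The claim follows from (4). □

**Lemma 6.** *With probability at least $1-\delta/2$, every fitting pair satisfies $P\|v_K\|\le C\xi$.*

**Proof.** Put $a=\xi^{4/11}$ and $T=\lceil1/a\rceil\le2/a$. Since $|v_k|\le\tau_k$ and $M_a\le2$,
$$\|v_{K_a}\|\le M_a\le2\min\{M_a,1\}.$$
Outside $K_a$ we have $v_k^2\le a^2\tau_k$, and so
$$\|v_{K\setminus K_a}\|\le\min\{M_{\sqrt\xi},\sqrt2\,a\}\le3\min\{M_{\sqrt\xi},1/T\}.$$
Apply Lemma 5 with the parameters $(a,1)$ and $(\sqrt\xi,T)$. Because $\frac83\cdot\frac4{11}=\frac43-\frac4{11}=\frac{32}{33}$, both applications give the bound
$$C\xi+C\xi^{34/33}\ln(1/\xi)\le C\xi. \qquad\square$$

### 4.3. Outcomes with Small Relative Error

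It remains to control the bases in which most of the error lies outside $K$. For a pair of states, let
$$\mathcal E_t=\{U:\ t<L(U)\le2t,\ \ \|v_K\|\le L(U)/2\}.$$

**Lemma 7.** *For $\xi\le t\le2\sqrt\xi$ there is a test of cost at most $Cm(\xi/t)^{4/3}$ such that, for every pair of states, $A(U)\ge3/4$ on $\mathcal E_t$ and $A(U)\le1/4$ whenever $L(U)\le t/8$.*

**Proof.** Set
$$\beta=10^{-4},\qquad s_0=(\xi t^2)^{1/3},\qquad s=b=\beta s_0,\qquad T=\Big\lceil\frac{s_0}{\beta^2t^2}\Big\rceil .$$
Since $\xi\le s_0\le t\le1/2$,
$$s\le\beta t,\qquad \xi/T\le\beta^2t^2,\qquad s/T\le\beta^2t^2. \tag{7}$$
The test uses one pair of sketches and $T$ samples from each of $p$ and $q$. Since $s_0/t^2\ge\xi/t^2\ge1/4$, rounding changes $T$ by a factor of at most 2. By (4), the cost is at most
$$C\Big(\frac{ns_0}{t^2}+\frac1{s_0^2}\Big)=C\Big(\frac n\xi+\frac1{\xi^2}\Big)\Big(\frac\xi t\Big)^{4/3}\le Cm\Big(\frac\xi t\Big)^{4/3}.$$

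Let $\psi(x)=\min\{x^2,\xi\}$, and define
$$Z_1=\frac1T\sum_{j=1}^T\big(\psi(F_{k_j})+\psi(F_{k_j'})\big),\qquad Z_2=\frac{\sqrt s}T\sum_{j=1}^T\big(F_{k_j}-F_{k_j'}\big).$$
The test accepts if $Z_1+Z_2>t^2/16$. The first statistic detects errors on outcomes with $\tau_k\ge s$, and the second detects errors on the others. They estimate
$$z_1=\sum_k\tau_k\psi(f_k),\qquad z_2=\sqrt s\sum_kv_kf_k=\sum_k\frac{\sqrt s}{w_k}\,v_k^2 .$$

*Step 1: the size of $z_1+z_2$.* By (2), the $k$-th term of each sum lies in $[0,v_k^2]$. If $k\notin K$ and $\tau_k\ge s$, then $f_k^2\le v_k^2/\tau_k\le\xi$. The $k$-th term of $z_1$ is then $\tau_kv_k^2/w_k^2\ge v_k^2/6$. If $\tau_k<s$, the $k$-th term of $z_2$ is at least $v_k^2/\sqrt6$. Hence
$$\frac16\sum_{k\notin K}v_k^2\le z_1+z_2\le2L^2 .$$
On $\mathcal E_t$ we have $\sum_{k\notin K}v_k^2\ge\frac34L^2$, so $z_1+z_2>t^2/8$. If $L\le t/8$, then $z_1+z_2\le t^2/32$. It therefore suffices to prove that, whenever $L\le2t$,
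$$\Pr\big(|Z_1+Z_2-z_1-z_2|>t^2/32\big)\le1/4. \tag{8}$$

*Step 2: the sampling error.* Assume $L\le2t$ and put $S=\sum_k\tau_kF_k^2$. Lemma 4 and (2) give
$$\mathbb E\sum_k\tau_k(F_k-f_k)^2\le16s^2,\qquad\mathbb ES\le2L^2+32s^2\le9t^2. \tag{9}$$
Conditionally on the sketches, $Z_1$ and $Z_2$ have means
$$\bar Z_1=\sum_k\tau_k\psi(F_k),\qquad\bar Z_2=\sqrt s\sum_kv_kF_k .$$
Their conditional variances are at most $\xi S/T$ and $sS/T$, where the first bound uses $\psi(x)^2\le\xi x^2$. By (7) and (9),
$$\mathbb E|Z_i-\bar Z_i|\le3\beta t^2\qquad(i=1,2).$$

*Step 3: the sketch error.* We have $|\psi(x)-\psi(y)|\le|x-y|(|x|+|y|)$. The Cauchy–Schwarz inequality, (2) and (9) then give
$$\mathbb E|\bar Z_1-z_1|\le4s\big(\sqrt{\mathbb ES}+L\big)\le20\beta t^2 .$$
Next, $\bar Z_2-z_2=\sqrt s\sum_kv_k(F_k-f_k)$ is a sum of independent terms. By Lemma 4 and $\sum_k|v_k|\le2$, its mean is at most $4s^2$ in absolute value, and its variance is at most $8s^3L^2$. Thus
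$$\mathbb E|\bar Z_2-z_2|\le4s^2+\sqrt8\,s^{3/2}L\le10\beta t^2 .$$

The four errors sum to at most $36\beta t^2$. By Markov's inequality, the probability in (8) is at most $1152\beta<1/4$. □

The exponent $4/3$ in Lemma 7 exceeds 1, which lets us sum over all scales without a logarithmic loss.

**Proof of Theorem 1(2).** Consider the scales $t_j=2^j\xi$ with $j\ge0$ and $t_j\le2\sqrt\xi$. Their sum is at most $4\sqrt\xi\le1$.

If $\|v_K\|\le L/2$, then $\frac34L^2\le\sum_{k\notin K}v_k^2\le2\xi$, so $L\le2\sqrt\xi$. If also $L>\xi$, then $U$ belongs to one of the sets $\mathcal E_{t_j}$. Consequently, for every $U$,
$$L\le\xi+2\|v_K\|+\sum_j2t_j\mathbf 1_{\mathcal E_{t_j}}. \tag{10}$$

At scale $t_j$, take the majority of $16j+1$ independent runs of the test in Lemma 7. Its acceptance probability $A_j$ satisfies
$$\tfrac12\mathbf 1_{\mathcal E_{t_j}}\le A_j\le\mathbf 1_{\{L>t_j/8\}}+4^{-j}.$$
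Apply Lemma 2 to this test with failure probability $\delta t_j/2$. With probability at least $1-\delta/2$, for all $j$ and all pairs of states,
$$P\mathbf 1_{\mathcal E_{t_j}}\le4P_m\mathbf 1_{\{L>t_j/8\}}+C(j+1)2^{-4j/3}+\frac4m\ln\frac2{\delta t_j}.$$
Multiply by $t_j$ and sum over $j$. Since the scales form a geometric progression,
$$\sum_jt_j\mathbf 1_{\{L>t_j/8\}}\le16L,\qquad\sum_jt_j(j+1)2^{-4j/3}\le C\xi,\qquad\sum_jt_j\ln\frac2{\delta t_j}\le C+\ln\frac1\delta .$$
A fitting pair has $P_mL\le(P_mL^2)^{1/2}\le\xi$. Together with (4), this gives
$$\sum_jt_j\,P\mathbf 1_{\mathcal E_{t_j}}\le C\xi .$$

Now combine this with (10) and Lemma 6. There is an absolute constant $C_1$ such that, under (4), with probability at least $1-\delta$ every pair with $P_mL^2\le\xi^2$ has $PL\le C_1\xi$. We may take $C_1\ge16\sqrt2$. The statement then also holds for $\xi>1/16$, because $L\le\sqrt2$.

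Finally, choose $\xi=\max\{\varepsilon/C_1,\sqrt\eta\}$ and $C_0=C_1^2$. The hypothesis on $m$ implies (4), and $C_1\xi\le\varepsilon+C_0\sqrt\eta$. □

## 5. Lower Bounds

The first construction adapts the unseen-coordinate example of Shalev-Shwartz, Shamir, Srebro and Sridharan [17] to measurements in a basis.

**Proof of Theorem 2(1).** Form a random set $B\subseteq\{1,\dots,N-1\}$ by including each index independently with probability $\gamma$. Its complement $B^c$ in $\{0,\dots,N-1\}$ contains $0$. Let $U_B$ act as the identity on the coordinates in $B$ and as the discrete Fourier transform on those in $B^c$. Let $\mathcal D$ be the law of $U_B$.

The distribution $h_\rho(U_B)$ is uniform on $B^c$. Take $\sigma=|j\rangle\langle j|$ with $j\ge1$. If $j\notin B$, then $h_\sigma(U_B)$ is also uniform on $B^c$, and $L=0$. If $j\in B$, it is the point mass at $j$, and $L^2=1+1/|B^c|>1$. Hence $PL^2>\gamma$ and $PL>\gamma$. Moreover, $P_mL^2=0$ whenever $j$ belongs to none of the $m$ sampled sets.

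These last events are independent for the $N-1$ choices of $j$, and each has probability
$$(1-\gamma)^m\ge e^{-2\gamma m}>\frac{2\delta}{N-1}.$$
The probability that none occurs is less than $e^{-2\delta}\le1-\delta$. □

The second construction stores independent signs in the amplitudes of a pure state.

**Proof of Theorem 2(2).** Let $R=\lceil1/(4\varepsilon^2)\rceil$. The assumptions give $R\le N/4$, $R<1/(2\varepsilon^2)$ and $m\le R/2$. For $z\in\{\pm1\}^R$, put
$$|\varphi_z\rangle=\frac1{\sqrt2}\Big(|0\rangle+\frac1{\sqrt R}\sum_{j=1}^Rz_j|j\rangle\Big).$$
Let $V_j$ act as the Hadamard matrix on the span of $|0\rangle$ and $|j\rangle$, and as the identity elsewhere. Let $\mathcal D$ be uniform on $V_1,\dots,V_R$.

When $V_j$ is applied to $|\varphi_z\rangle$, the outcomes $0$ and $j$ have probabilities $\frac14(1\pm z_j/\sqrt R)^2$. The other probabilities do not depend on $z$. Two such states therefore have error $0$ under $V_j$ if their $j$-th signs agree, and error $\sqrt{2/R}$ otherwise.

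Take the target with all signs $+1$. Take the hypothesis with sign $+1$ at the sampled indices and $-1$ elsewhere. Its training error is zero. At least half the indices are unsampled, so
$$PL\ge\frac12\sqrt{\frac2R}=\frac1{\sqrt{2R}}>\varepsilon .$$
To make the target $|0\rangle\langle0|$, choose a unitary $V$ with $V|0\rangle=|\varphi_{(1,\dots,1)}\rangle$. Replace each $V_j$ by $V_jV$ and each $|\varphi_z\rangle$ by $V^\dagger|\varphi_z\rangle$. All outcome distributions are unchanged. □

## 6. Conclusion

Quantum sample tomography needs no sparsity assumption, and a target with one nonzero entry already attains the worst-case order. The guarantee of Tang and Lai holds for all states with $\Theta((n+\ln(1/\delta))/\gamma)$ bases. Their question about the mean error has the answer $\Theta(\varepsilon^{-2}+(n+\ln(1/\delta))/\varepsilon)$ for $2^{-n/2}\le\varepsilon\le1/2$ and $\delta\le1/4$. For smaller $\varepsilon$ the upper bound remains valid, but we do not claim that it is sharp.

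As in [8], these results count training bases. They do not bound the time needed to find a fitting state, and they concern the Euclidean error rather than fidelity or total variation.
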